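# Differential Privacy of Hierarchical Group Sizes: Optimal Accuracy at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical agencies publish the number of households of each size for every region of a geographic hierarchy. The published counts must be non-negative integers that add up across levels. Existing private mechanisms for this task divide the privacy budget $\epsilon$ among the levels, and the best achievable accuracy was unknown. This paper determines it in the worst case. It gives a polynomial-time $\epsilon$-differentially private mechanism whose output is valid and consistent, and for which, with probability $1-\beta$, *every* region has $L_1$ error
$$O\Big(\sqrt{p/\epsilon}+\log(G/\beta)/\epsilon\Big).$$
Here $p$ is the population of that region and $G$ is the total number of groups. The bound does not depend on the depth of the hierarchy or on the largest group size. Both terms are necessary, and the first is necessary even when a single region is released with the whole budget and no constraints. For every fixed $\epsilon$, the same output is also optimal in earthmover distance.

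## 1 Introduction

A group size table reports how many households, dormitories, or other groups in a region have each possible size. A census publishes one such table for every region of a hierarchy. Kuo et al. [14] introduced the problem of releasing these tables under differential privacy while keeping them non-negative, integral, and consistent. Fioretto, Van Hentenryck, and Zhu [9] showed how to restore these constraints efficiently after noise has been added.

That work leaves open how accurate the tables can be. With $L$ levels and $N$ possible sizes, its noisy tables have expected $L_1$ error of order $LN/\epsilon$ per region, and the effect of post-processing is evaluated experimentally. The optimal mechanism for a single table [17], run with budget $\epsilon/L$ on each level, has an error bound growing like $\sqrt{pL/\epsilon}$, and its tables are inconsistent. For ordinary counts, both depth [11] and non-negativity [1] are known to have a cost.

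This paper shows that, for group sizes, depth and all the constraints together cost only an additive logarithmic term. The reason is that the sizes that are hard to estimate depend on the population. In a region with $p$ individuals, few groups are much larger than $\sqrt{\epsilon p}$, and few table entries concern much smaller sizes. A group of size $K$ can therefore spend most of its budget on sets of about $K^2/\epsilon$ individuals, however deep the hierarchy is.

**Paper Contributions.** **(1)** The paper gives a mechanism that meets all the release constraints and whose error in each region depends on that region's population, but not on $L$ or $N$ (Theorem 1). **(2)** It shows that integrality can be restored in polynomial time without losing this accuracy (Theorem 2). **(3)** It gives matching lower bounds for the $L_1$ error (Theorem 3). For the earthmover error, the bounds match up to a power of $\log(1/\epsilon)$.

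**Paper Organization.** Sections 2 and 3 give the notation and privacy tools, and Section 4 states the main result. Section 5 presents the mechanism and Section 6 its rounding step. Section 7 addresses optimality, Section 8 discusses related work, and Section 9 concludes. Table 1 lists the main symbols. Proofs are in the appendix.

| Notation | Description |
|---|---|
| $G,\ N,\ L$ | Number of groups, largest size, number of levels |
| $x_t,\ y_t$ | True and released size of group $t$ |
| $p(I)$ | Population of an interval $I$ of groups |
| $n^I_s,\ c^I_s$ | Number of groups in $I$ of size exactly $s$, and at least $s$ |
| $K_t$ | Class of group $t$, a privately computed bound on its size |
| $u_t,\ \tilde u_t$ | Pre-processed size and its noisy version |
| $\tau,\ D$ | $\tau=\Theta(\log(G/\beta))$ and $D=\tau/\epsilon$ |
| $\kappa_I$ | Target error for $I$ |
| $\lambda$ | $1+\log_2(1/\epsilon)$ |

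*Table 1: Main symbols.*

## 2 Problem Specification

There are $G$ groups, each located in a leaf of a region hierarchy with $L$ levels. As in [14], the hierarchy and the locations are public, and the sizes $x=(x_1,\dots,x_G)\in\{0,\dots,N\}^G$ are sensitive. If groups are known to be non-empty, as in [9], the mechanism is applied to the sizes $x_t-1$ and its output is shifted back.

Number the groups in depth-first order, so that every region is an interval of $[G]$. For an interval $I$, let
$$p(I)=\sum_{t\in I}x_t,\qquad n^I_s(x)=|\{t\in I:x_t=s\}|,\qquad c^I_s(x)=|\{t\in I:x_t\ge s\}|.$$
Two error measures compare size vectors $x$ and $y$ on $I$:
$$\mathrm{err}_1(I;x,y)=\sum_{s=0}^N|n^I_s(x)-n^I_s(y)|,\qquad \mathrm{err}_E(I;x,y)=\sum_{s=1}^N|c^I_s(x)-c^I_s(y)|.$$
The first is the $L_1$ error used in [9], and the second is the earthmover error used in [14]. Since $n_s=c_s-c_{s+1}$, they satisfy $\mathrm{err}_1\le 2\,\mathrm{err}_E$.

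**Example 1.** A state has two counties with household sizes $(1,1,4)$ and $(2,2,3)$. If the released sizes are $(1,2,4)$ and $(2,1,3)$, each county has $L_1$ error 2 and earthmover error 1, while the state has no error.

## 3 Differential Privacy

Datasets $x,x'$ are *neighbors* if $\|x-x'\|_1=1$, that is, if they differ by one individual.

**Definition 1** ([6]). A mechanism $\mathcal M$ is $\epsilon$-differentially private if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]$ for all neighbors $x,x'$ and all events $O$.

The distribution $\mathrm{Geom}(b)$, of *scale* $b$, gives each integer $v$ probability proportional to $e^{-|v|/b}$. Its continuous analogue is $\mathrm{Lap}(b)$. The next two lemmas are standard [8].

**Lemma 1.** Suppose integer queries $q_j$ satisfy $\sum_j|q_j(x)-q_j(x')|/b_j\le\epsilon$ for all neighbors. Then adding independent $\mathrm{Geom}(b_j)$ noise to each $q_j$ is $\epsilon$-differentially private. Privacy losses add under adaptive composition and do not increase under post-processing.

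**Lemma 2** (AboveThreshold, [8, Theorem 3.23]). Draw $\hat T=T+\mathrm{Lap}(2/\epsilon)$. Examine sensitivity-1 queries $q_1,q_2,\dots$ with fresh noise for each, and stop at the first $j$ with $q_j(x)+\mathrm{Lap}(4/\epsilon)\ge\hat T$. The stopping index is $\epsilon$-differentially private.

The accuracy analysis uses one tail bound.

**Lemma 3.** Let $\eta_j\sim\mathrm{Geom}(b_j)$ be independent, with $b_j\le b$. Then $\Pr[|\eta_j|>v]\le e^{-v/(2b_j)}$ for $v\ge0$. Moreover, suppose each $Z_j$ and its *weight* $m_j$ have one of the following forms:

- (a) $Z_j=|\eta_j|$ and $m_j=b_j$;
- (b) $Z_j=\min(a_j,|\eta_j|)$ and $m_j=\min(a_j,b_j)$, where $a_j\ge0$;
- (c) $Z_j=|\eta_j|\,\mathbf 1[|\eta_j|>d_j]$ and $m_j=2b\,e^{-d_j/(4b)}$, where $d_j\ge0$.

Then, for every $\tau>0$, $\sum_jZ_j\le4\sum_jm_j+4b\tau$ with probability at least $1-e^{-\tau}$.

## 4 The Privacy-Preserving Group Size Release Problem

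The Privacy-preserving Group Size Release (PGSR) problem [9, 14] asks for one table per region, subject to four conditions.

1. *Privacy*: the release is $\epsilon$-differentially private.
2. *Consistency*: the table of each internal region is the sum of its children's tables.
3. *Validity*: all entries are non-negative integers.
4. *Faithfulness*: each level accounts for exactly $G$ groups.

The tables $n^r(y)$ of any vector $y\in\{0,\dots,N\}^G$ satisfy conditions 2–4. They also preserve the number of groups in every region.

**Theorem 1.** There is an absolute constant $C$ with the following property. For all $G,N\ge1$, $\epsilon\in(0,1]$, and $\beta\in(0,1/2]$, there is a polynomial-time $\epsilon$-differentially private mechanism with output $y\in\{0,\dots,N\}^G$ such that, for every $x$, with probability at least $1-\beta$, all intervals $I\subseteq[G]$ satisfy
$$\mathrm{err}_1(I;x,y)\le C\left(\sqrt{\frac{p(I)}\epsilon}+\frac{\log(G/\beta)}\epsilon\right),\tag{1}$$
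$$\mathrm{err}_E(I;x,y)\le C\lambda^{3/2}\left(\sqrt{\frac{p(I)}\epsilon}+\frac{\log(G/\beta)}\epsilon\right),\tag{2}$$
where $\lambda=1+\log_2(1/\epsilon)$. For intervals with $p(I)\ge C\log^2(G/\beta)/\epsilon^3$, the factor $\lambda^{3/2}$ improves to $\lambda$.

Polynomial time means polynomial in $G$, $N$, and the bit lengths of the parameters and noise draws. The mechanism uses the hierarchy only to order the groups.

## 5 A Depth-Independent PGSR Mechanism

From here through Section 6, and in the corresponding proofs, $1/\epsilon$ is a power of 4 and the mechanism is $12\epsilon$-differentially private. Theorem 1 follows by rescaling $\epsilon$ by a factor between 12 and 48. Powers of 2 and 4 include 1, and all implied constants are absolute.

Let $\tau$ be the least power of 4 with $\tau\ge4\ln(8G/\beta)$, let $D=\tau/\epsilon$, and let $\mu$ be the least power of 2 with $\mu\ge\sqrt\lambda$. The mechanism has three phases.

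### 5.1 The Pre-processing Phase

The first phase computes an upper bound on every size, in such a way that few groups receive large bounds.

1. **Segments.** Scan the groups in order. Run AboveThreshold with $T=3D$ on the running population of the current segment. When it stops, or when group $G$ is reached, close the segment and start a fresh run. The last group of a segment is its *anchor*, and the other groups form its *body*.
2. **Caps.** An anchor $t$ gets the cap $\gamma_t=\max\{1,\,x_t+\mathrm{Geom}(1/\epsilon)+D\}$. The $i$-th group of a body gets the cap $\gamma_t=5D/i$.
3. **Classes.** If $\gamma_t<1$, set $K_t=0$. Otherwise, let $K_t$ be the least power of 4 that is at least $\min(\gamma_t,N)$.
4. **Sorting.** Rearrange the sizes within each body in non-increasing order. Let $u_t$ be the minimum of $K_t$ and the size now in position $t$.

The segments and caps are treated as released, while $u$ remains sensitive. If an interval $I$ meets $\sigma_I$ segments, define
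$$P_I=\frac{\tau^2}\epsilon+20D\sigma_I+4\sum_{\text{anchors }t\in I}\gamma_t.$$
Let $k_I$ be the least power of 4 with $k_I^2\ge\epsilon P_I$, and let $\kappa_I=k_I/\epsilon$. Note that $k_I\ge\tau$ and $\kappa_I\ge D$.

**Lemma 4.** For every interval $I$ and every $a>0$,
$$|\{t\in I:K_t\ge a\}|\le\frac{k_I^2}{\epsilon a},\qquad \sum_{t\in I:\,K_t\ge20D}K_t\le\frac{k_I^2}\epsilon.\tag{3}$$
If all noise values of this phase have magnitude at most $D$, then also
$$p(I)\le P_I,\qquad\kappa_I=O\big(\sqrt{p(I)/\epsilon}+D\big),\qquad\mathrm{err}_E(I;x,u)\le20D.\tag{4}$$

It thus suffices to approximate $u$ on each interval $I$ at the scale $\kappa_I$.

### 5.2 The Privacy Phase

List the groups of each class $K\ge1$ in order. A *block of length $B$* consists of positions $jB+1,\dots,(j+1)B$ of this list, for an integer $j\ge0$. A *window of width $w$* is a set $\{jw+1,\dots,(j+1)w\}\subseteq[K]$.

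A *layer* with length $B$, width $w$, and scale $b$ releases
$$\sum_{t\in Q}\sum_{s\in J}\mathbf 1[u_t\ge s]+\mathrm{Geom}(b)$$
for every complete block $Q$ of length $B$ and every window $J$ of width $w$. Class $K$ uses the layers in Table 2, where
$$H=K/\epsilon,\qquad\rho=\max(1,\tau/K),\qquad M=\min(1/\epsilon,\,K/\mu).$$

| Layers | Range | Length | Width | Scale |
|---|---|---|---|---|
| Coarse | $i\ge1$ with $2^i\le M$ | $H4^{-i}$ | $\mu2^i$ | $\lambda/\epsilon$ |
| Bridge (only if $K<\tau$) | $i=0,1,2,3$ | $H\rho^{i/2}$ | $1$ | $1/\epsilon$ |
| Long | $i\ge0$ | $H\rho^24^i$ | $1$ | $2^{i/2}/\epsilon$ |

*Table 2: The layers of class $K$. All lengths are integer powers of 2 and are at least $\epsilon K$.*

The long layers have summable budgets, which removes the dependence on depth. The bridge layers keep the noise scale at $1/\epsilon$ in small regions, which gives the sharp additive term in (1). The coarse layers serve only the earthmover bound. Blocks of the bridge and long layers are called *exact*.

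The phase also releases a direct measurement $\tilde u_t$ of every group. It equals $u_t+\eta_t$, with $\eta_t\sim\mathrm{Geom}(1/\epsilon)$, clamped to $[0,\min(K_t,N)]$.

**Example 2.** For $\epsilon=1$ and $K\ge\tau$, only long layers occur. A group is measured within blocks of $K,4K,16K,\dots$ groups, at privacy costs $1,2^{-1/2},2^{-1},\dots$

**Lemma 5.** The first two phases together are $12\epsilon$-differentially private.

Estimates for an interval are assembled from its maximal blocks.

**Lemma 6.** Let $B_0<B_1<\cdots$ be block lengths, each dividing the next, and let $R$ be a run of consecutive positions. The maximal blocks contained in $R$ are disjoint, and fewer than $2B_{j+1}/B_j$ of them have length $B_j$. The positions of $R$ outside the maximal blocks of length at least $B_j$ lie in at most two, possibly incomplete, blocks of length $B_j$.

The groups of $I$ in each class form a run. Decompose it using the lengths of Table 2, and call the uncovered groups *leftovers*. For a maximal block $Q$ and a size $s\le K$, estimate $c^Q_s(u)$ by the released value for the window containing $s$, divided by its width. For $s>K$, use 0.

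Let $e^I_s$ be the sum of these estimates over the exact maximal blocks of all classes, and define
$$\tilde n^I_s=e^I_s-e^I_{s+1}.$$
Let $\tilde c^I_s$ be the sum of the estimates over all maximal blocks, plus the number of leftovers with $\tilde u_t\ge s$. Finally, set $\Lambda_I=\lambda$ if $k_I\ge20D$, and $\Lambda_I=\lambda\mu$ otherwise.

**Lemma 7.** Fix the outcome of the first phase and an interval $I$. With probability at least $1-2e^{-\tau}$,
$$\sum_{s=1}^N|\tilde n^I_s-n^I_s(u)|=O(\kappa_I),\qquad\sum_{s=1}^N|\tilde c^I_s-c^I_s(u)|=O(\Lambda_I\kappa_I).$$

### 5.3 The Post-processing Phase

The estimates are neither valid nor consistent. The last phase fits one dataset to all of them. For each group, define
$$\delta_{t,s}=|s-\tilde u_t|,\qquad S_t=\{s\in\mathbb Z:0\le s\le\min(K_t,N),\ \delta_{t,s}\le D\}.$$
A *fractional assignment* is a family $z_{t,s}\ge0$, $s\in S_t$, with $\sum_sz_{t,s}=1$ for every $t$. Integral assignments are identified with size vectors. The counts $n^I_s$ and $c^I_s$ extend linearly to assignments.

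Rounding is difficult when a group is spread over distant sizes. To limit this spread, the model uses two kinds of auxiliary sets.

- A **cell** of class $K$ and *order* $i\ge0$ is a block of length $\epsilon K4^i$, whenever this length is at least 1. At order 0, a final incomplete block also counts as a cell. A cell of order $i$ has *allowance* $(2^i-1)/\epsilon$.
- For each power of four $k\ge\tau$, list the groups with $K_t>k/\epsilon$ and cut the list into **$k$-packs** of $k$ consecutive groups, the last possibly shorter. A pack has allowance 0.

For a cell or pack $Q$ with allowance $d$, let
$$F_Q(z)=\sum_{t\in Q}\ \sum_{s:\,\delta_{t,s}>d}\delta_{t,s}\,z_{t,s}.$$
Associate with each interval $I$ the following family $\mathcal Q_I$. For every class $1\le K\le\kappa_I$, it contains the maximal complete cells inside $I$, together with the at most two order-0 cells containing the remaining groups of $I$ in that class. (If $\epsilon K\le1$, the shortest cells are single groups and none remain.) It also contains the $k_I$-packs meeting $I$. There are at most two such packs, since by (3) at most $k_I$ groups of $I$ have $K_t>\kappa_I$.

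The members of $\mathcal Q_I$ are disjoint and cover all groups of $I$ outside class 0. Let $F_I=\sum_{Q\in\mathcal Q_I}F_Q$.

> **Model 1: The post-processing step.** Minimize $\theta$ over fractional assignments $z$, subject to the following constraints for every interval $I$:
> $$\sum_{s=1}^N|n^I_s(z)-\tilde n^I_s|\le\theta\kappa_I,\tag{M1}$$
> $$\sum_{s=1}^N|c^I_s(z)-\tilde c^I_s|\le\theta\Lambda_I\kappa_I,\tag{M2}$$
> $$F_I(z)\le\theta\kappa_I.\tag{M3}$$

Model 1 is a linear program of polynomial size, and it is always feasible. Each constraint concerns a whole table, so the logarithmic cost of simultaneous accuracy is paid once per region rather than once per size. Lemma 7 and the next lemma show that $u$ is likely to be feasible with $\theta=O(1)$.

**Lemma 8.** Fix the outcome of the first phase and an interval $I$. With probability at least $1-e^{-\tau}$, $F_I(u)=O(\kappa_I)$.

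Here $F_I(u)$ is evaluated at $z_{t,s}=\mathbf 1[s=u_t]$, whether or not $u_t\in S_t$.

## 6 Restoring Integrality in Polynomial Time

It remains to round the solution of Model 1 while controlling all intervals at once. The tool is a form of the iterated rounding of Beck and Fiala [4] and Karp et al. [13].

**Lemma 9.** Let $f_1,f_2,\dots$ be finitely many linear functions of an assignment. Suppose that, for each variable, the absolute values of its coefficients in all the $f_j$ sum to at most $\Delta$. Given a fractional assignment $z$, one can compute in polynomial time an integral assignment $y$ with $|f_j(y)-f_j(z)|\le2\Delta$ for every $j$.

The lemma cannot be applied usefully to the cumulative counts themselves, because moving one group can change many of them. Instead, each short move is decomposed into a few dyadic intervals of sizes, and all long moves are charged to the functions $F_Q$.

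**Theorem 2.** Given a fractional assignment $z$, one can compute in polynomial time an integral assignment $y$ such that every interval $I$ satisfies
$$\mathrm{err}_E(I;z,y)\le2F_I(z)+O(\kappa_I).$$

The mechanism applies Theorem 2 to an optimal solution of Model 1 and releases $y$.

## 7 Optimality of the Mechanism

Neither term of (1) can be lowered by more than a constant factor. The arguments are standard: the first adapts the encoding used for integer partitions [2, 16], and the second is a packing argument [12].

**Theorem 3.** Let $\epsilon\le1$ and $\beta\le1/20$. Consider any $\epsilon$-differentially private mechanism, even one that outputs arbitrary real tables.

- (a) Let $p\ge4/\epsilon$ and $N\ge\sqrt{2\epsilon p}$, and fix a region with at least $\sqrt{p/\epsilon}$ groups. On some dataset of population at most $p$, its $L_1$ error is at least $\frac1{60}\sqrt{p/\epsilon}$ with probability greater than $\beta$.
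- (b) Let $b=\lfloor\ln(G/\beta)/(4\epsilon)\rfloor$ satisfy $1\le b\le\sqrt G/2$. Take a two-level hierarchy with $\lfloor G/b\rfloor$ leaves of $b$ groups, and one more leaf for any remaining groups. On some dataset of population at most $b$, with probability greater than $\beta$, some leaf has $L_1$ error at least $b$.

In (b), the term $\sqrt{b/\epsilon}$ is $o(b)$ as $G/\beta$ grows, so the additive term is needed separately.

Since $\mathrm{err}_1\le2\,\mathrm{err}_E$, bound (2) is also optimal for every fixed $\epsilon$. For small $\epsilon$, the optimal earthmover error of one large region is $\Theta(\sqrt{\lambda p/\epsilon})$ [16, 17]. Theorem 1 is within $O(\sqrt\lambda)$ of this for all large regions at once.

**Few group sizes.** Part (a) needs $N$ to be of order at least $\sqrt{\epsilon p}$. When $L$ and $N$ are both small, the measurements of [9] can be more accurate, and they are easily included. Identify regions with the same groups, and release $n^r_s(x)+\mathrm{Geom}(2L/\epsilon)$ for all $r,s$, at privacy cost $\epsilon$. In Model 1, require $L_1$ distance at most $\theta L(N+\tau)/\epsilon$ from each such table. By Lemmas 3 and 4, $u$ meets these constraints with $\theta=O(1)$. In the rounding, add the functions $n^r_s/L$, which raises $\Delta$ by at most 1. Every region then has $L_1$ error $O(L(N+\tau)/\epsilon)$ in addition to (1) and (2).

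## 8 Related Work

Kuo et al. [14] and Fioretto et al. [9] give practical mechanisms for the PGSR problem. Both divide the budget among the levels and evaluate accuracy experimentally.

A single group size table is an *anonymized histogram*. Its optimal earthmover error was determined by Suresh [17] and Manurangsi [16], following a lower bound of Aldà and Simon [2]. The coarse layers adapt Suresh's smoothing over sizes, and the caps resemble Manurangsi's splitting by rank. These works concern one table.

The closest depth-independent guarantee follows from Ghazi et al. [10], who estimate an anonymized histogram from independently noised sizes. Their estimator can be reused in every region. For a region with $g$ groups, it has expected earthmover error $O(\sqrt{(p+g)\log p}/\epsilon^{2.5})$, and the resulting tables need not be consistent. Theorem 1 attains the optimal power of $\epsilon$, removes the factor $\sqrt{\log p}$, and gives a consistent release that is accurate in all regions simultaneously.

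For ordinary counts on trees, Ghazi et al. [11] prove an $\Omega(L/\epsilon)$ lower bound on binary trees. Abowd et al. [1] show that non-negative consistent outputs force a logarithmic loss already with two levels. Both costs are of the order of the additive term in (1). Lebeda and Wu [15] show that a hierarchy costs nothing for heavy-hitter detection, which is a classification problem.

Several components come from earlier work. The segmentation follows the private partitions of Dwork et al. [7]. Block decompositions and the low sensitivity of sorting appear in Hay et al. [18], and geometric budget allocation in Cormode et al. [5]. Fitting noisy answers by a linear program and rounding its solution is due to Barak et al. [3]. The new elements are the class-dependent layers and a model whose solutions can be rounded without a logarithmic loss.

## 9 Conclusions

This paper determined the worst-case $L_1$ accuracy of the PGSR problem as a function of regional population. Up to a constant factor and an unavoidable additive term, every region of any hierarchy can be released as accurately as if it were the only one. A single valid and consistent dataset achieves this and can be computed in polynomial time.

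Two questions remain. The earthmover bound for large regions leaves a gap of $\sqrt{\log(1/\epsilon)}$ as $\epsilon\to0$. Also, the constants have not been optimized and the mechanism has not been evaluated experimentally. Use at census scale would require a faster way to solve Model 1.

## Appendix A: Missing Proofs

When an interval $I$ is fixed, write $k=k_I$ and $\kappa=\kappa_I$, and let $g_K$ be its number of groups in class $K$. Sums over $K$ range over powers of 4. The first inequality of (3) gives
$$g_K\le k^2/(\epsilon K).\tag{5}$$

### Proof of Lemma 3

Let $\alpha=e^{-1/b_j}$. For an integer $v\ge1$,
$$\Pr[|\eta_j|\ge v]=\frac{2\alpha^v}{1+\alpha}\le\alpha^{v/2},$$
because $2\sqrt\alpha\le1+\alpha$. This gives the first claim. Next,
$$\mathbb E e^{Z_j/(4b)}-1=\frac1{4b}\int_0^\infty e^{v/(4b)}\Pr[Z_j>v]\,dv,$$
and this quantity is at most $m_j/b$ in each case.

- In case (a), the integrand is at most $e^{-v/(4b_j)}$.
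- In case (b), the bound of (a) applies. If $a_j\le b_j$, then also $e^{a_j/(4b)}-1\le a_j/b$.
- In case (c), $\Pr[Z_j>v]\le e^{-\max(v,d_j)/(2b)}$. The ranges $v\le d_j$ and $v>d_j$ each contribute at most $e^{-d_j/(4b)}$.

By independence, $\mathbb E\exp(\sum_jZ_j/(4b))\le\exp(\sum_jm_j/b)$. Markov's inequality completes the proof. $\square$

### Proof of Lemma 4

Every group has $K_t<4\gamma_t$. The $i$-th group of a body can therefore have $K_t\ge a$ only if $i<20D/a$. The number of anchors in $I$ with $K_t\ge a$ is at most $4\sum\gamma_t/a$, where the sum is over anchors in $I$. In total, at most $P_I/a\le k_I^2/(\epsilon a)$ groups have $K_t\ge a$. Only anchors can have $K_t\ge20D$, which gives the second part of (3).

Now suppose all noise values have magnitude at most $D$. Then every body has population below $5D$, and every segment except possibly the final one has population at least $D$. Every anchor satisfies $x_t\le\gamma_t\le x_t+2D$. It follows that $p(I)\le P_I$.

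All segments meeting $I$, except the first and last, lie inside $I$. Hence $\sigma_I\le2+p(I)/D$, and
$$P_I\le\tau^2/\epsilon+28D\sigma_I+4p(I)\le\tau^2/\epsilon+56D+32p(I).$$
The bound on $\kappa_I$ follows from $k_I\le4\sqrt{\epsilon P_I}$.

The $i$-th largest size in a body is below $5D/i$, so step 4 truncates nothing and only permutes sizes within bodies. At most two bodies meet $I$ without lying inside it. On the part of such a body inside $I$, both $x$ and $u$ have population below $5D$. Each therefore contributes at most $10D$ to $\mathrm{err}_E(I;x,u)$. $\square$

### Proof of Lemma 5

The probability of a given segmentation is a product over its segments. Each factor is the probability that a fresh AboveThreshold run stops exactly at the segment's end or, for the final segment, does not stop earlier. It depends only on the sizes in that segment. Between neighbors only one factor changes, by a ratio of at most $e^\epsilon$ (Lemma 2). Given the segments, the anchor caps cost a further $\epsilon$.

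Fix the segments and caps. Changing one entry of a list by 1 changes one entry of its sorted version by 1. Truncation does not increase this change, so neighbors yield vectors $u$ at $L_1$ distance at most 1.

The direct measurements thus cost $\epsilon$. In each layer of the affected class, at most one query changes, by 1. The coarse layers cost at most $\epsilon$, since there are fewer than $\lambda$ of them. The bridge layers cost at most $4\epsilon$, and the long layers cost at most $\epsilon\sum_{i\ge0}2^{-i/2}<4\epsilon$. The total is at most $12\epsilon$. $\square$

### Proof of Lemma 6

Any two blocks are nested or disjoint, so maximal blocks are disjoint. For each length, at most two blocks meet $R$ without being contained in it, namely those containing its endpoints. A maximal block of length $B_j$ lies in such a block of length $B_{j+1}$. A position outside all maximal blocks of length at least $B_j$ lies in such a block of length $B_j$. $\square$

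### Proof of Lemma 7

**Exact blocks.** An exact block has length at least $K/\epsilon$. By (5), exact blocks occur in $I$ only for $K\le k$. For these classes $\rho\le k/K$, because $\tau\le k$.

By Lemma 6, each bridge layer contributes fewer than $2\sqrt\rho$ blocks, and each long layer fewer than 8. Long layer $i$ contributes only if $H\rho^24^i\le g_K$, which implies
$$2^i\le\frac k{K\rho}=\frac k{\max(K,\tau)}.$$
Each exact block has $K$ noise terms. The scales used in class $K$ therefore sum to $O(K\sqrt{k/K}/\epsilon)$, and over all $K\le k$ they sum to $O(\kappa)$. Every scale is at most $b=\sqrt{k/\tau}/\epsilon$, and $b\tau\le\kappa$. By Lemma 3, the total absolute noise $X$ in the exact blocks is $O(\kappa)$ with probability at least $1-e^{-\tau}$.

**The $L_1$ estimate.** Let $h_K$ be the number of groups of $I$ in class $K$ outside exact maximal blocks. Lemma 6 gives $h_K\le\min(g_K,2K/\epsilon)$, so
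$$\sum_Kh_K\le\sum_{K\le k}\frac{2K}\epsilon+\sum_{K>k}\frac{k^2}{\epsilon K}=O(\kappa).$$
Groups of class 0 have $u_t=0$ and affect no count with $s\ge1$. The error of $\tilde n^I$ is thus at most $2X+\sum_Kh_K=O(\kappa)$.

**Coarse blocks.** Consider a maximal block in coarse layer $i$. Its length is $B=H4^{-i}\le h_K$ and its width is $w=\mu2^i$. Averaging over windows changes the function $s\mapsto\mathbf 1[u_t\ge s]$ in at most one window. The resulting bias of the block is at most
$$Bw=\mu\sqrt{KB/\epsilon}.$$
Its noise scales sum to $(K/w)\lambda/\epsilon\le\mu\sqrt{KB/\epsilon}$, since $\lambda\le\mu^2$. Each coarse layer contributes fewer than 8 blocks, and the lengths decrease geometrically. In class $K$, the total bias and the sum of scales are therefore $O(\mu\sqrt{Kh_K/\epsilon})$.

**Leftovers.** The shortest layer has length at most $4H/M^2$. Indeed, if coarse layers exist, the last has $2^i>M/2$. If none exists, then $M<2$ and the shortest length is $H$. The number $\ell_K$ of leftovers thus satisfies
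$$\ell_K\le\min(h_K,\,8H/M^2)\le\sqrt{8Hh_K}/M.$$
A leftover contributes error $|\tilde u_t-u_t|\le\min(K,|\eta_t|)$. Its weight in Lemma 3(b) is $\min(K,1/\epsilon)\le\mu M$. These weights sum to $O(\mu\sqrt{Kh_K/\epsilon})$.

For $K>\kappa$, a better bound holds. By (5), $g_K<k<\epsilon K$, so all groups of $I$ in this class are leftovers. Their weights sum to at most $g_K/\epsilon\le\kappa^2/K$. Over all $K>\kappa$, this is $O(\kappa)$.

**The cumulative estimate.** Apply Lemma 3, with $b=\lambda/\epsilon$, to the noise in all coarse blocks and leftovers. With probability at least $1-e^{-\tau}$, the error of $\tilde c^I$ is at most
$$X+O\Big(\lambda\kappa+\mu\sum_{K\le\kappa}\sqrt{Kh_K/\epsilon}\Big).$$
The terms of the sum with $K\le k$ total $O(\kappa)$, because $h_K\le2K/\epsilon$. There are at most $\lambda$ other terms, each at most $\kappa$ by (5). This gives the bound $O(\lambda\mu\kappa)$.

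If $k\ge20D$, the second part of (3) and the Cauchy–Schwarz inequality give
$$\sum_{k<K\le\kappa}\sqrt{Kh_K/\epsilon}\le\sqrt{\frac\lambda\epsilon\sum_{K>k}Kg_K}\le\sqrt\lambda\,\kappa.$$
Since $\mu<2\sqrt\lambda$, the error is then $O(\lambda\kappa)$. $\square$

### Proof of Lemma 8

Clamping ensures that $\delta_{t,u_t}\le|\eta_t|$. A group in a member of $\mathcal Q_I$ with allowance $d$ thus contributes at most $|\eta_t|\mathbf 1[|\eta_t|>d]$. These variables are independent, because the members of $\mathcal Q_I$ are disjoint. Apply Lemma 3(c) with $b=1/\epsilon$.

In class $K\le\kappa$, the family has at most 10 cells of each order. Their weights sum to at most
$$10\sum_{i\ge0}\epsilon K4^i\cdot\frac2\epsilon\,e^{-(2^i-1)/4}=O(K).$$
Over all these classes, the sum is $O(\kappa)$. The packs contain at most $2k$ groups, with total weight at most $4\kappa$. Finally, $b\tau=D\le\kappa$. $\square$

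### Proof of Lemma 9

Start from $z$, and freeze each variable once it equals 0 or 1. Let $V$ be the set of unfrozen variables, and suppose it is non-empty. Call $f_j$ *active* if the absolute values of its coefficients on $V$ sum to more than $2\Delta$. Fewer than $|V|/2$ functions are active. A group with an unfrozen variable has at least two, so at most $|V|/2$ assignment equations involve $V$.

Consider the polytope in $[0,1]^V$ defined by these assignment equations and by requiring each active function to keep its original value $f_j(z)$. It contains the current point and has fewer than $|V|$ equations. Each of its vertices therefore has a coordinate in $\{0,1\}$. Move to a vertex and repeat.

Each round freezes a variable and solves a linear program of polynomial size. Since $V$ only shrinks, an inactive function never becomes active again. When $f_j$ first becomes inactive, it still has value $f_j(z)$. Each remaining variable then changes by at most 1, so $f_j$ changes by at most $2\Delta$. $\square$

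### Proof of Theorem 2

For $s\in S_t$, define
$$\phi_{t,s}(v)=\mathbf 1[s\ge v]-\mathbf 1[\tilde u_t\ge v],\qquad v\ge1.$$
Up to sign, this is the indicator of an interval of $\delta_{t,s}$ integers in $[K_t]$. Since $\sum_s(z_{t,s}-y_{t,s})=0$, every set $A$ of groups satisfies
$$c^A(z)-c^A(y)=\sum_{t\in A}\sum_s(z_{t,s}-y_{t,s})\,\phi_{t,s}.\tag{6}$$

**The preserved functions.** Let $Q$ be a cell of class $K$ and order $i\ge1$, and set $w_i=4^{-i}/\epsilon$. Call a variable $(t,s)$ with $t\in Q$ *near* if $\delta_{t,s}\le(2^i-1)/\epsilon$.

For a near variable, split the support of $\phi_{t,s}$ into maximal dyadic subintervals of $[K]$. There are at most two pieces of each length. The pieces shorter than $w_i$ have total length at most $2w_i$. Call the other pieces *retained*. Their lengths lie between $4^{-i}/\epsilon$ and $2^i/\epsilon$, so they take at most $3i+1$ values.

For each dyadic interval $J$, define a linear function $f_{Q,J}$. Its coefficient on $(t,s)$ is the sign of $s-\tilde u_t$ if $(t,s)$ is a near variable of $Q$ with retained piece $J$, and 0 otherwise. Apply Lemma 9 to the following functions:

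- $f_{Q,J}/2^{\lfloor i/2\rfloor}$, for every cell $Q$ of order $i\ge1$ and every $J$;
- $F_Q/(K2^{\lfloor i/2\rfloor})$, for every cell $Q$ of class $K$ and order $i\ge0$;
- $\epsilon F_Q/k'$, for every $k'$-pack $Q$.

There are polynomially many non-zero functions. A group lies in at most one cell of each order and at most one $k'$-pack for each $k'$. Since $\delta_{t,s}\le\min(K_t,D)$, one may take
$$\Delta=\sum_{i\ge0}\frac{2(3i+1)+1}{2^{\lfloor i/2\rfloor}}+\sum_{k'=\tau,4\tau,\dots}\frac\tau{k'}=O(1).$$
Let $y$ be the resulting integral assignment, and fix an interval $I$.

**Cells of positive order.** Let $Q\in\mathcal Q_I$ have class $K$ and order $i\ge1$, so that $Q\subseteq I$. Split (6) into retained pieces, short pieces, and variables that are not near. This gives
$$\|c^Q(z)-c^Q(y)\|_1\le\sum_J|J|\,|f_{Q,J}(z)-f_{Q,J}(y)|+4w_i|Q|+F_Q(z)+F_Q(y).$$
The dyadic intervals of any one length have total length $K$, and $w_i|Q|=K$. By Lemma 9, the right-hand side is at most
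$$2F_Q(z)+O\big(K(i+1)2^{i/2}\big)=2F_Q(z)+O\big(K2^{3i/4}\big).$$
There are fewer than 8 such cells of each class and order. Moreover, $\epsilon K4^i\le g_K$ and (5) imply $2^i\le\kappa/K$. The error terms therefore sum to
$$O\Big(\sum_{K\le\kappa}K^{1/4}\kappa^{3/4}\Big)=O(\kappa).$$

**Cells of order zero and packs.** These sets have allowance 0, so (6) gives
$$\|c^{Q\cap I}(z)-c^{Q\cap I}(y)\|_1\le F_Q(z)+F_Q(y).$$
By Lemma 9, this is at most $2F_Q(z)+O(K)$ for a cell and $2F_Q(z)+O(\kappa)$ for a pack. The family $\mathcal Q_I$ has at most 10 such cells in each class $K\le\kappa$, and at most two packs. These error terms also sum to $O(\kappa)$.

Groups of class 0 have $S_t=\{0\}$ and contribute nothing. Summing over $\mathcal Q_I$ proves the theorem. $\square$

### Proof of Theorem 1

Model 1 and the rounding use only the segments, caps, and noisy measurements. Privacy follows from Lemmas 1 and 5. Both steps run in polynomial time.

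The first phase and the direct measurements use at most $4G$ noise values. Each exceeds $D$ in magnitude with probability at most $e^{-\tau/4}$. There are at most $G^2$ intervals. Hence, except with probability
$$4Ge^{-\tau/4}+3G^2e^{-\tau}\le\beta,$$
all these noise values have magnitude at most $D$, and the conclusions of Lemmas 7 and 8 hold for every interval.

On this event, $u_t\in S_t$ for all $t$, and $u$ is feasible for Model 1 with $\theta=O(1)$. An optimal solution $z$ therefore has $\theta=O(1)$ as well. Lemma 7 and constraints (M1) and (M2) give
$$\mathrm{err}_1(I;u,z)=O(\kappa_I),\qquad\mathrm{err}_E(I;u,z)=O(\Lambda_I\kappa_I).$$
For the first bound, the error at size 0 is at most the total error at the other sizes, because both tables sum to $|I|$.

By Theorem 2 and (M3), $\mathrm{err}_E(I;z,y)=O(\kappa_I)$. By (4), $\mathrm{err}_E(I;x,u)\le20\kappa_I$. The triangle inequality and $\mathrm{err}_1\le2\,\mathrm{err}_E$ yield
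$$\mathrm{err}_1(I;x,y)=O(\kappa_I),\qquad\mathrm{err}_E(I;x,y)=O(\Lambda_I\kappa_I).$$
The bound on $\kappa_I$ in (4), together with $\Lambda_I\le2\lambda^{3/2}$, proves (1) and (2). Finally, if $p(I)\ge400\tau^2/\epsilon^3$, then $k_I^2\ge\epsilon p(I)\ge(20D)^2$, so $\Lambda_I=\lambda$. $\square$

### Proof of Theorem 3

**(a)** Let $b=\lceil1/\epsilon\rceil\le2/\epsilon$ and $m=\lfloor\sqrt{p/(2b)}\rfloor\ge1$. Choose $m$ disjoint batches of $b$ groups in the region, which is possible because $mb\le\sqrt{p/\epsilon}$. For $\omega\in\{0,1\}^m$, give every group in batch $j$ the size $2j-1+\omega_j$, and leave all other groups empty. All sizes are at most $2m\le N$, and the population is at most $bm(m+1)\le p$.

The pair $(n_{2j-1},n_{2j})$ equals $(b,0)$ or $(0,b)$. Decode $\omega_j$ by choosing the pair closer in $L_1$ distance to the released one. Each incorrect bit forces error at least $b$ in its two entries.

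Flipping one bit changes $b$ individuals. For uniform $\omega$, privacy therefore makes each bit incorrect with probability at least
$$\frac1{1+e^{\epsilon b}}\ge\frac1{1+e^2}>\frac1{10}.$$
The fraction of incorrect bits lies in $[0,1]$ and has mean above $1/10$. It is thus at least $1/20$ with probability above $1/20$. The same holds for some fixed $\omega$. On this event, the error is at least
$$\frac{mb}{20}\ge\frac1{20}\sqrt{\frac p{8\epsilon}}\ge\frac1{60}\sqrt{\frac p\epsilon}.$$

**(b)** Let $m=\lfloor G/b\rfloor\ge\sqrt G$. Let $x^0=0$, and for $j\in[m]$ let $x^j$ give size 1 to the groups of leaf $j$ and size 0 to all others. Let $O_j$ be the set of outputs whose $L_1$ error relative to $x^j$ is below $b$ in every leaf. Any two of these datasets have tables at distance $2b$ in some leaf, so $O_0,\dots,O_m$ are disjoint.

Suppose that $\Pr[\mathcal M(x^j)\in O_j]\ge1-\beta$ for every $j$. Since $\|x^j-x^0\|_1=b$, privacy gives
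$$\beta\ge\sum_{j=1}^m\Pr[\mathcal M(x^0)\in O_j]\ge me^{-\epsilon b}(1-\beta)\ge\tfrac12(G\beta)^{1/4}.$$
This is impossible for $\beta\le1/20$. $\square$
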